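# Ranking for Personalized Interventions When Responders Are Not Identified: Optimal Robust ROC and xROC Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that personalize a scarce intervention rank applicants by a score, hoping to reach those who would respond to it. If the intervention can also harm, the probability of responding is known only up to an interval. Kallus and Zhou proposed auditing such a score by its robust ROC and xROC curves. We ask which score does best in this audit. We show that one randomized score is best at every false positive rate: draw a lottery number from an explicit common distribution and clip it to the individual's interval. Its worst-case ROC curve equals that of an oracle who is told the unidentified response probabilities before ranking. This holds even though no least favorable distribution exists in general, so the result lies outside Huber–Strassen theory. The lottery probabilities are uniquely determined, and forbidding randomization costs up to 1/4 in Youden's index, a sharp constant. We also give a closed-form optimal score for the robust xROC curve, and illustrate the results in a stylized job training example.

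## 1 Introduction

A score that allocates job training or housing assistance is rarely used at just one threshold. Budgets change, and different offices go different distances down the same list. In ordinary classification this causes no difficulty. By the Neyman–Pearson lemma, ranking by the probability of a positive label gives the best ROC curve at all thresholds at once.

For a personalized intervention, the label is whether the individual would succeed with treatment and fail without it. Kallus and Zhou [13] showed that error rates for this label are not identified even in a randomized trial. They bounded the rates under a cap on the probability of harm, and introduced robust ROC and xROC curves, the regions swept out by all curves compatible with the data. They drew these regions for the conditional average treatment effect (CATE). Once harm is possible, however, the CATE is no longer the probability of the label. This raises a question about the audit itself. *Is there a score with the best robust ROC curve, and how much does it lose by not knowing who is harmed?*

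There is reason to expect that no such score exists. The worst case changes with the threshold, and the best policies for different thresholds need not fit into one ranking.

In this paper we show that a best score exists, and that in the worst case it loses nothing. We give it in closed form, prove that its randomization is necessary, and determine how much that randomization can be worth. We then solve the corresponding problem for xROC curves, which yields a Neyman–Pearson lemma for any two intervals of measures. Neither construction needs any assumption on the feature space or on ties.

## 2 Problem Setup

We use the model of [13]. Each individual has:

- features $X$ and a sensitive attribute $A$;
- a binary treatment $T$, ignorable given $(X,A)$, with both values having positive probability; and
- binary potential outcomes $Y(0),Y(1)$, of which we see $Y=Y(T)$.

Let $\mu_t=\mathbb P(Y=1\mid T=t,X,A)$, so that the CATE is $\tau=\mu_1-\mu_0$. Let $p_{ij}=\mathbb P(Y(0)=i,Y(1)=j\mid X,A)$. A *responder* has $Y(1)>Y(0)$, and we write $q=p_{01}$.

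**Assumption 1** ($B$-relaxed monotone response [13]). $p_{10}\le B$.

We have $p_{10}=q-\tau$, $p_{11}=\mu_1-q$ and $p_{00}=1-\mu_0-q$. The functions $q$ compatible with the data and Assumption 1 therefore form exactly the set

$$\mathcal Q=\{q:\ell\le q\le h\},\qquad \ell=\max(\tau,0),\qquad h=\min(\tau+B,\ \mu_1,\ 1-\mu_0).$$

Except in Section 5, we fix a group and take all expectations conditional on $A=a$. We write $\mathbb E[V;E]=\mathbb E[V\mathbb 1_E]$ and $\operatorname{clip}(c;\ell,h)=\max(\ell,\min(c,h))$.

**Assumption 2** (Both labels occur). $\mathbb E\ell>0$ and $\mathbb Eh<1$.

A *policy* $\pi(X)\in[0,1]$ is a probability of treatment. Its rates are

$$\mathrm{TPR}_q(\pi)=\frac{\mathbb E[\pi q]}{\mathbb Eq},\qquad \mathrm{FPR}_q(\pi)=\frac{\mathbb E[\pi(1-q)]}{\mathbb E[1-q]}.$$

A *score* is an extended-real variable $S=s(X,U)$, where $U$ is uniform on $(0,1)$ and independent of everything else. It is *deterministic* if it ignores $U$. Breaking ties at random, its *threshold policies* are

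$$\mathbb P(S>\theta\mid X)+\rho\,\mathbb P(S=\theta\mid X),\qquad \theta\in[-\infty,\infty],\quad\rho\in[0,1].$$

For $\alpha\in(0,1)$, let $\mathrm{ROC}_q(S;\alpha)$ be the supremum of $\mathrm{TPR}_q$ over threshold policies with $\mathrm{FPR}_q\le\alpha$. The robust ROC curve is the union of these curves over $q$, and its lower edge is

$$\underline{\mathrm{ROC}}(S;\alpha)=\inf_{q\in\mathcal Q}\mathrm{ROC}_q(S;\alpha).$$

Let $\mathrm{ROC}^*_q(\alpha)$ be the same supremum over all policies. This is the curve of an oracle who knows $q$ and ranks by it. Every score satisfies

$$\underline{\mathrm{ROC}}(S;\alpha)\le\Phi(\alpha):=\inf_{q\in\mathcal Q}\mathrm{ROC}^*_q(\alpha).\tag{1}$$

We call $S$ *uniformly optimal* if equality holds in (1) for all $\alpha\in(0,1)$.

### 2.1 Interpreting the Benchmark

The benchmark $\Phi$ is demanding. The oracle may use a different ranking for each $q$, whereas $S$ must be chosen once.

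If it is attainable, $\Phi$ separates two explanations for a poor audit. The gap between $\Phi$ and a deployed score's lower edge is due to the score and can be removed. The gap between $\Phi$ and $1$ is due to the features and the assumptions, and no rescoring removes it. A disparity in $\Phi$ across groups thus points to the information the agency collects.

## 3 Related Work

Robust ROC and xROC curves for responders are due to [13], building on [14]. For $B=1$, the interval $[\ell,h]$ is the classical bound on the probability of benefit [20, 12]. Rambachan, Coston and Kennedy [18] work with interval-valued label probabilities. They bound the error rates of a given score and derive maximin rules for welfare criteria that are linear in the label. We optimize the entire curve over scores, and the unknown $q$ enters the denominators of both rates.

The closest general result is the theorem of Huber and Strassen [10]. For hypotheses described by 2-alternating capacities, one least favorable pair yields minimax tests at all levels. Clipping as a device for robustness comes from this literature, in particular from contamination and density band models [9, 15]. See [3, 5, 11] for later developments. Our two hypotheses are tied together by the same $q$, a case that the survey [3] sets aside, and they generally have no least favorable pair.

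Beyond capacities, convex duality gives minimax tests one level at a time [19], and explicit randomized tests are known for divergence balls [16, 6]. The classes in Section 5 are the intervals of measures of [2], which also model bounded selection bias [1]. For these, our contribution is the closed form and the fact that the tests are nested.

Randomizing treatment under ambiguity is an established idea [17]. The three-tier shape of our policies (accept, lottery, reject) appears in the grant lottery of the Swiss National Science Foundation [8]. Goldberg, Fanti and Shah [4] derive a different lottery that is maximin for top-$k$ selection from intervals. They show that both their rule and the Swiss rule can lower a candidate's chances when the budget grows. For the ROC criterion, we find that exact optimality and this monotonicity hold together.

## 4 Optimal Robust ROC Curves

The classical route to a robust ranking is to find one worst-case distribution and rank by its likelihood ratio. That route fails here. Call $c\in(0,1)$ *contested* if it is not an atom of $\ell$ or $h$, and each of $\{\ell>c\}$, $\{\ell<c<h\}$ and $\{h<c\}$ has positive probability.

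**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

1. *If a contested level exists, no $q\in\mathcal Q$ has $\mathrm{ROC}^*_q=\Phi$.*
2. *If $c,c'$ are contested, and $\{\ell<c<h\}$ and $\{\ell<c'<h\}$ are neither almost surely equal nor almost surely disjoint, then no deterministic score is uniformly optimal.*

Both conclusions hold even in the simplest case, where $B>0$, $h=\tau+B$, and $\tau\ge0$ has a density that is positive on an interval longer than $B$. There the lower and upper bounds order individuals in the same way, and yet that order is not optimal.

### 4.1 Optimality under Randomization

For $c\in(0,1)$, let $q_c=\operatorname{clip}(c;\ell,h)$ and $m_c=\mathbb Eq_c$, and define

$$t_c=\frac{c}{1-c}\cdot\frac{1-m_c}{m_c},\qquad \omega_c=\frac{c}{1-c}\cdot\frac{m_c}{1-m_c},\qquad v_c=\frac{\mathbb E(\ell-c)_+}{(1-c)m_c}.$$

We weigh the individuals who are certainly above and certainly below $c$ by

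$$W^+(c,\omega)=\mathbb E[\ell+\omega(1-\ell);\ \ell>c],\qquad W^-(c,\omega)=\mathbb E[h+\omega(1-h);\ h\le c].$$

With the convention $0/0=0$, set

$$\gamma(c)=\frac{W^+(c,\omega_c)}{W^+(c,\omega_c)+W^-(c,\omega_c)},\qquad \pi_c=\mathbb 1\{\ell>c\}+\gamma(c)\,\mathbb 1\{\ell\le c<h\}.\tag{2}$$

The following is our main result.

**Proposition 2.** *Under Assumptions 1 and 2, $\gamma$ is nonincreasing. Let $C=\sup\{c\in(0,1):\gamma(c)>U\}$, with $\sup\emptyset=0$. Then*

$$S^*=\operatorname{clip}\big(C;\ \ell(X),\ h(X)\big)$$

*is uniformly optimal. For every $\alpha\in(0,1)$,*

$$\underline{\mathrm{ROC}}(S^*;\alpha)=\Phi(\alpha)=\inf_{0<c<1}(v_c+t_c\alpha).$$

Everyone in the group draws a lottery number from the same distribution, and the number is moved to the nearest response probability that the data allow for that person. If one person's interval lies strictly above another's, the first always ranks higher. When $B=0$, we recover $S^*=\tau$. The feature distribution is arbitrary and may be that of a finite applicant pool.

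The proof rests on the following inequality. For every $q\in\mathcal Q$ with mean $m$, and a constant $\kappa_c\ge0$,

$$\mathrm{TPR}_q(\pi_c)-t_c\,\mathrm{FPR}_q(\pi_c)\ \ge\ v_c+\kappa_c\,\frac{(m-m_c)^2}{m(1-m)}.\tag{3}$$

Adding responders to the lottery tier lowers both rates. The probability $\gamma(c)$ makes the two effects cancel to first order, and (3) shows that the remainder is always favorable. Since $\gamma$ is monotone, these policies form one ranking.

The probabilities in (2) are also the only ones that work.

**Proposition 3.** *Under Assumptions 1 and 2, if $S$ is uniformly optimal and $c$ is contested, then some threshold policy of $S$ equals $\pi_c$ almost surely.*

### 4.2 The Price of Determinism

We measure the value of randomization by the guaranteed Youden index,

$$J(\pi)=\inf_{q\in\mathcal Q}\{\mathrm{TPR}_q(\pi)-\mathrm{FPR}_q(\pi)\}.$$

Let $J^*$ be its supremum over all policies, and $J^{\det}$ its supremum over $\{0,1\}$-valued policies.

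**Proposition 4.** *Under Assumptions 1 and 2, $J^*-J^{\det}\le1/4$. For every $B>0$, there are data distributions with $J^*=1/4$ and $J^{\det}$ arbitrarily close to $0$.*

This also measures the gain over the Huber–Strassen approach. One could enlarge the sets of feature distributions of responders and of everyone else until each is described by a 2-alternating capacity. Upper expectations are then Choquet integrals [10]. The index guaranteed for $\pi$ becomes an average of those guaranteed for the policies $\mathbb 1\{\pi>u\}$, so it is at most $J^{\det}$. That approach can therefore certify almost nothing where $S^*$ certifies $1/4$.

## 5 Optimal Robust xROC Curves and Certified Thresholds

We next let the two rates depend on separate unknowns. Fix bounded functions $0\le f_-\le f_+$ and $0\le g_-\le g_+$ of $X$, with $\mathbb Ef_->0$ and $\mathbb Eg_->0$. Let $f\in[f_-,f_+]$ and $g\in[g_-,g_+]$ vary independently, and put

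$$\mathrm{TPR}_f(\pi)=\frac{\mathbb E[\pi f]}{\mathbb Ef},\qquad\mathrm{FPR}_g(\pi)=\frac{\mathbb E[\pi g]}{\mathbb Eg}.$$

Define $\mathrm{ROC}_{f,g}$ and $\mathrm{ROC}^*_{f,g}$ from these rates as before, and let $\Psi=\inf_{f,g}\mathrm{ROC}^*_{f,g}$. This covers three problems.

- **Robust xROC.** Suppose the score may not use $A$. Take unconditional expectations, with $f=\mathbb P(A=a\mid X)\,q(X,a)$ and $g=\mathbb P(A=b\mid X)\,(1-q(X,b))$ for $a\ne b$. Then $\mathrm{ROC}_{f,g}$ is the curve $\mathrm{xROC}_{a,b}$ of [13].
- **Certified thresholds.** Within a group, take $f\in[\ell,h]$ and $g\in[1-h,1-\ell]$. This asks for one policy with a guaranteed TPR and a guaranteed FPR. In Section 4, by contrast, the threshold that gives FPR $\alpha$ depends on $q$.
- **Budgets.** Taking $f\in[\ell,h]$ and $g\equiv1$ replaces the FPR by the fraction treated.

For $\lambda>0$, define the nested sets

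$$E_1=\{f_->\lambda g_+\}\ \subseteq\ E_2=\{f_+>\lambda g_+\}\ \subseteq\ E_3=\{f_+>\lambda g_-\},$$

and the numbers

$$\begin{aligned}F_1&=\mathbb E[f_-;E_1],&F_2&=\mathbb E[f_+;E_2^c],&F_3&=\mathbb E[f_+;E_3^c],\\ G_1&=\mathbb E[g_+;E_1],&G_2&=\mathbb E[g_+;E_2],&G_3&=\mathbb E[g_-;E_3^c].\end{aligned}$$

When $F_1,G_2>0$, let $w$ be the probability vector

$$(w_1,w_2,w_3)\ \propto\ (F_2G_3+F_3G_2,\ \ F_1G_3-F_3G_1,\ \ F_1G_2+F_2G_1).\tag{4}$$

If $F_1=0$, let $w=(1,0,0)$. If $F_1>0=G_2$, let $w\propto(F_2,F_1,0)$. Set $\pi^\dagger_\lambda=\sum_{i=1}^3w_i\mathbb 1_{E_i}$.

**Proposition 5.** *The policies $\pi^\dagger_\lambda$ are pointwise nonincreasing in $\lambda$. Let $S^\dagger=\sup\{\lambda>0:\pi^\dagger_\lambda(X)>U\}$, with $\sup\emptyset=0$. For every $\alpha\in(0,1)$, there is a threshold policy $\pi$ of $S^\dagger$ with*

$$\sup_g\mathrm{FPR}_g(\pi)=\alpha,\qquad\inf_f\mathrm{TPR}_f(\pi)=\Psi(\alpha).$$

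*In particular, $\inf_{f,g}\mathrm{ROC}_{f,g}(S^\dagger;\cdot)=\Psi$, which no score can exceed.*

There are now two lottery tiers. The policy $\pi^\dagger_\lambda$ takes the values $1$, $\beta_\lambda=w_2+w_3$, $\alpha_\lambda=w_3$ and $0$. The proof shows that $\beta_\lambda$ and $\alpha_\lambda$ are the policy's own worst-case TPR and FPR.

Applying Proposition 5 in each group gives a robust counterpart of the feasible region of Hardt, Price and Srebro [7]. Group-specific policies can guarantee $\mathrm{FPR}_a\le\alpha$ and $\mathrm{TPR}_a\ge\beta$ for all groups if and only if $\beta\le\Psi_a(\alpha)$ for every $a$.

## 6 Sensitivity to the Objective, the Estimates and the Uncertainty Set

**Welfare and estimation.** The CATE remains the best ranking for mean welfare, and in practice $\ell$ and $h$ are estimated. The next result bounds the loss from each.

**Proposition 6.** *Suppose Assumptions 1 and 2 hold.*

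1. *If $\pi$ is a threshold policy of $S^*$ and $\pi'$ is any policy with $\mathbb E\pi'=\mathbb E\pi=r$, then $\mathbb E[\tau\pi']-\mathbb E[\tau\pi]\le B\min(r,1-r)$.*
2. *Let $\hat S$ be the score of Proposition 2 built from functions $0\le\hat\ell\le\hat h\le1$. Put $\delta=\mathbb E\max(|\hat\ell-\ell|,|\hat h-h|)$, $\delta_1=\delta/\mathbb E\ell$ and $\delta_0=\delta/(1-\mathbb Eh)$. If $\delta_1<1$ and $2\delta_0<\alpha<1$, then*
$$\underline{\mathrm{ROC}}(\hat S;\alpha)\ge\Phi(\alpha-2\delta_0)-2\delta_1.$$

**Other uncertainty sets.** The framework of [13] allows general restrictions on $p_{10}$. Our result survives a cap on average harm, but it is not a consequence of convexity.

**Proposition 7.** *Suppose Assumptions 1 and 2 hold.*

1. *Add the restriction $\mathbb Ep_{10}\le\bar p$, where $\mathbb E\ell\le\mathbb E\tau+\bar p\le\mathbb Eh$. Choose $\bar c\in[0,1]$ so that $h'=\operatorname{clip}(\bar c;\ell,h)$ has mean $\mathbb E\tau+\bar p$. The score of Proposition 2 built from $[\ell,h']$ is uniformly optimal for the restricted set.*
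2. *There are a data distribution with four feature values and a line segment of compatible $q$ for which no score is uniformly optimal.*

## 7 Worked Example: Personalized Job Training

Consider a stylized program with four equally large strata, a baseline employment rate of 30%, and CATEs of 0, 2, 4 and 6 percentage points. With $B=0.03$, the response intervals are $[0,3]$, $[2,5]$, $[4,7]$ and $[6,9]$ percent. Formula (2) gives these treatment probabilities, to two decimals.

| Level $c$ (percent) | Stratum 1 | Stratum 2 | Stratum 3 | Stratum 4 |
|---|---|---|---|---|
| $[5,6)$ | 0 | 0 | 0.42 | 1 |
| $[4,5)$ | 0 | 0.66 | 0.66 | 1 |
| $[3,4)$ | 0 | 0.77 | 1 | 1 |

The optimal list starts admitting stratum 2 before it has finished stratum 3. At $c=4.5\%$ we have $m_c=c$ and $t_c=1$, so $J^*=v_c\approx0.087$. The best $\{0,1\}$-valued policy treats the top two strata and guarantees only about $0.058$. Its worst case is $q=(3,5,4,6)\%$, which reverses the two middle strata. The lottery raises the guaranteed advantage over chance by one half.

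## 8 Discussion and Conclusion

We showed that robust ROC and xROC curves each admit a closed-form score that is best at all thresholds and matches an oracle's worst case. An auditor can therefore compare each group's robust curve with an attainable frontier.

Whether to deploy these scores is a separate question. The ROC criterion counts a person harmed by treatment as an ordinary false positive. A larger upper bound $h$ at a fixed CATE signals more possible harm as well as more possible benefit, so a program that weighs harm heavily should use another criterion. Also, giving all groups the same guaranteed rates does not make their actual rates equal. Finally, Proposition 6 is a stability bound, and we have not developed confidence bands for the frontiers.

## References

1. P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 2013.
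2. L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 1981.
3. M. Fauß, A. M. Zoubir and H. V. Poor. Minimax robust detection: Classic results and recent advances. *IEEE Transactions on Signal Processing*, 2021.
4. A. Goldberg, G. Fanti and N. B. Shah. A principled approach to randomized selection under uncertainty: Applications to peer review and grant funding. arXiv:2506.19083.
5. G. Gül. From asymptotic to finite-sample minimax robust hypothesis testing. arXiv:2602.19803.
6. G. Gül and A. M. Zoubir. Minimax robust hypothesis testing. arXiv:1502.00647.
7. M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
8. R. Heyard, M. Ott, G. Salanti and M. Egger. Rethinking the funding line at the Swiss National Science Foundation: Bayesian ranking and lottery. *Statistics and Public Policy*, 2022.
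9. P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
10. P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.
11. H. Kaido and Y. Zhang. Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.
12. N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 2022.
13. N. Kallus and A. Zhou. Assessing disparate impacts of personalized interventions: Identifiability and bounds. arXiv:1906.01552.
14. N. Kallus and A. Zhou. The fairness of risk scores beyond classification: Bipartite ranking and the xAUC metric. arXiv:1902.05826.
15. S. A. Kassam. Robust hypothesis testing for bounded classes of probability densities. *IEEE Transactions on Information Theory*, 1981.
16. B. C. Levy. Robust hypothesis testing with a relative entropy tolerance. arXiv:0707.2926.
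17. C. F. Manski. Diversified treatment under ambiguity. *International Economic Review*, 2009.
18. A. Rambachan, A. Coston and E. H. Kennedy. Robust design and evaluation of predictive algorithms under unobserved confounding. arXiv:2212.09844.
19. B. Rudloff and I. Karatzas. Testing composite hypotheses via convex duality. arXiv:0809.4297.
20. J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 2000.

## A Omitted proofs

We use two standard facts about the threshold policies of a score. They are totally ordered pointwise. Also, for any integrable $g\ge0$, the quantity $\mathbb E[\pi g]$ takes every value in $[0,\mathbb Eg]$ as $\pi$ ranges over them.

The following lemma assembles policies into a score. It uses the notation of Section 5. The setting of Section 4 is the case $(f,g)=(q,1-q)$.

**Lemma 1.** *Let $\mathcal M$ be a set of pairs $(f,g)$ of bounded nonnegative functions with positive means. For each $\theta$ in an open interval $I$, let $(f_\theta,g_\theta)\in\mathcal M$, let $t_\theta>0$, let $\pi_\theta$ be a policy, and put*

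$$v_\theta=\max_\pi\{\mathrm{TPR}_{f_\theta}(\pi)-t_\theta\mathrm{FPR}_{g_\theta}(\pi)\}.$$

*Suppose that:*

- *(a) $t_\theta$ and $v_\theta$ are continuous, and $t_\theta$ tends to $0$ and $\infty$ at the left and right ends of $I$;*
- *(b) $\pi_\theta$ is pointwise nonincreasing in $\theta$;*
- *(c) $\mathrm{TPR}_f(\pi_\theta)-t_\theta\mathrm{FPR}_g(\pi_\theta)\ge v_\theta$ for all $(f,g)\in\mathcal M$.*

*Let $S=\sup\{\theta\in I:\pi_\theta(X)>U\}$, with $\sup\emptyset=\inf I$, and let $\Gamma(\alpha)=\inf_\theta(v_\theta+t_\theta\alpha)$. Then for every threshold policy $\pi$ of $S$ and every $(f,g)\in\mathcal M$ with $\mathrm{FPR}_g(\pi)>0$,*

$$\mathrm{TPR}_f(\pi)\ge\Gamma(\mathrm{FPR}_g(\pi)).\tag{5}$$

*Moreover, $\inf_{\mathcal M}\mathrm{ROC}_{f,g}(S;\cdot)=\inf_{\mathcal M}\mathrm{ROC}^*_{f,g}=\Gamma$ on $(0,1)$.*

*Proof.* Note that $\max(0,1-t_\theta)\le v_\theta\le1$. By (a), $\Gamma\le1$. Let $\pi$ have threshold $\theta$.

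Suppose $\theta\in I$. By (b), $\mathbb P(S>\theta\mid X)$ and $\mathbb P(S\ge\theta\mid X)$ are the right and left limits of $\pi_{\theta'}$ at $\theta$. By (a) and dominated convergence, both limits satisfy (c) at $\theta$. So does their convex combination $\pi$, which gives (5).

If $\theta\le\inf I$, then $\pi\ge\pi_{\theta'}$ for all $\theta'\in I$. Thus $\mathrm{TPR}_f(\pi)\ge v_{\theta'}\ge1-t_{\theta'}$ for all $\theta'$, so $\mathrm{TPR}_f(\pi)=1$.

If $\theta\ge\sup I$, then $\pi\le\pi_{\theta'}$ for all $\theta'\in I$. Thus $\mathrm{FPR}_g(\pi)\le1/t_{\theta'}$ for all $\theta'$, so $\mathrm{FPR}_g(\pi)=0$. This proves (5).

Some threshold policy has $\mathrm{FPR}_g=\alpha$, so $\mathrm{ROC}^*_{f,g}(\alpha)\ge\mathrm{ROC}_{f,g}(S;\alpha)\ge\Gamma(\alpha)$. Conversely, $\mathrm{ROC}^*_{f_\theta,g_\theta}(\alpha)\le v_\theta+t_\theta\alpha$ for every $\theta$. ∎

**Proof of Proposition 2.** We verify the hypotheses of Lemma 1 with $I=(0,1)$ and the pairs $(q_c,1-q_c)$. For any policy,

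$$\mathrm{TPR}_{q_c}(\pi)-t_c\mathrm{FPR}_{q_c}(\pi)=\frac{\mathbb E[\pi(q_c-c)]}{(1-c)m_c}.\tag{6}$$

Since $(q_c-c)_+=(\ell-c)_+$, the maximum of (6) is $v_c$, and $\pi_c$ attains it. Condition (a) holds because $m_c$ is continuous and lies in $[\mathbb E\ell,\mathbb Eh]\subset(0,1)$.

*Condition (b).* For fixed $\omega>0$, raising $c$ weakly lowers $W^+$ and weakly raises $W^-$. For fixed $c$, divide both by $c+\omega(1-c)$. The ratio

$$\frac{y+\omega(1-y)}{c+\omega(1-c)}$$

is nonincreasing in $\omega$ when $y>c$ and nondecreasing when $y\le c$. Hence $W^+/(W^++W^-)$ is nonincreasing in each argument. This is consistent with $0/0=0$, because $W^+$ stays zero once it vanishes. Since $\omega_c$ increases with $c$, the function $\gamma$ is nonincreasing, and so is $\pi_c$.

*Condition (c).* Write $\pi=\pi_c$ and $\gamma=\gamma(c)$, and put

$$\Delta_1=\mathbb E[(\pi-\gamma)q_c],\qquad\Delta_0=\mathbb E[(\gamma-\pi)(1-q_c)].$$

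By (2), $\Delta_1-\omega_c\Delta_0=(1-\gamma)W^+-\gamma W^-=0$. Also,

$$(1-c)\Delta_1+c\Delta_0=\mathbb E[(\pi-\gamma)(q_c-c)]\ge0,\tag{7}$$

because the integrand is nonnegative. So $\Delta_1,\Delta_0\ge0$. Setting $\kappa_c=\Delta_1/m_c^2$, we get

$$\Delta_1=\kappa_cm_c^2,\qquad t_c\Delta_0=\kappa_c(1-m_c)^2.$$

Take $q\in\mathcal Q$ with mean $m$. Where $\pi>\gamma$ we have $q_c=\ell\le q$, and where $\pi<\gamma$ we have $q_c=h\ge q$. Therefore

$$e:=\mathbb E[(\pi-\gamma)(q-q_c)]\ge0.\tag{8}$$

Now $\mathrm{TPR}_q(\pi)-\gamma=(\Delta_1+e)/m$ and $\gamma-\mathrm{FPR}_q(\pi)=(\Delta_0+e)/(1-m)$. It follows that

$$\begin{aligned}\mathrm{TPR}_q(\pi)-t_c\mathrm{FPR}_q(\pi)&\ge\gamma(1-t_c)+\kappa_c\Big(\frac{m_c^2}{m}+\frac{(1-m_c)^2}{1-m}\Big)\\&=\gamma(1-t_c)+\kappa_c+\kappa_c\frac{(m-m_c)^2}{m(1-m)}.\end{aligned}$$

Equality holds at $q=q_c$, so $\gamma(1-t_c)+\kappa_c=v_c$. This proves (3), and hence (c).

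Finally, $\pi_c(X)>U$ exactly when either $c<\ell$, or both $c<h$ and $\gamma(c)>U$. The score in Lemma 1 is therefore $\max(\ell,\min(h,C))=S^*$. ∎

**Proof of Proposition 3.** Fix a contested $c$. Put $\gamma=\gamma(c)\in(0,1)$ and $M=\mathbb P(\ell<c<h)>0$. Let $\alpha\in(0,1)$ and $\beta$ be the FPR and TPR of $\pi_c$ under $q_c$. Then $\Delta_1=m_c(\beta-\gamma)$ and $\Delta_0=(1-m_c)(\gamma-\alpha)$. Inequality (7) is strict and $\Delta_1=\omega_c\Delta_0$, so

$$\kappa_c>0,\qquad\alpha<\beta,\qquad\gamma=(1-c)\beta+c\alpha.$$

*Step 1: a lower bound on $\Phi$ near $\alpha$.* For $k\in(0,1)$, let $\gamma_k=(1-k)\beta+k\alpha$, and let $\pi^k$ be $\pi_c$ with $\gamma$ replaced by $\gamma_k$. As in (8), $(\pi^k-\gamma_k)(q_k-q_c)\ge0$. Put $K=(\beta-\alpha)M>0$. We have $\mathbb E[\pi_c(q_c-k)]=\gamma_km_c-k\alpha$ and $\gamma_k-\gamma=(c-k)(\beta-\alpha)$. Hence

$$\begin{aligned}(1-k)m_kv_k&\ge\mathbb E[\pi^k(q_k-k)]\\&\ge\mathbb E[\pi^k(q_c-k)]+\gamma_k(m_k-m_c)\\&=\gamma_km_k-k\alpha+K(c-k)^2.\end{aligned}$$

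Dividing by $(1-k)m_k$ and using $m_k\le1$ gives

$$v_k+t_k\alpha\ge\beta+K\frac{(c-k)^2}{1-k}.$$

The function $k\mapsto(1-k)(t_k-t_c)$ vanishes at $c$. It is Lipschitz, say with constant $K'$, because $m_k$ is Lipschitz and at least $\mathbb E\ell$. So for real $u$,

$$v_k+t_k(\alpha+u)\ge\beta+t_cu+\frac{K(c-k)^2-K'|c-k|\,|u|}{1-k}.$$

The last term is negative only if $|c-k|<K'|u|/K$. For small $u$ this forces $1-k\ge(1-c)/2$. Taking the infimum over $k$,

$$\Phi(\alpha+u)\ge\beta+t_cu-O(u^2).\tag{9}$$

*Step 2: identifying the policy.* Let $S$ be uniformly optimal. Every threshold policy $\pi$ of $S$ satisfies

$$\mathrm{TPR}_q(\pi)\ge\Phi(\mathrm{FPR}_q(\pi))\quad\text{whenever }\mathrm{FPR}_q(\pi)\in(0,1).\tag{10}$$

Indeed, all threshold policies with smaller FPR lie below $\pi$, and $\Phi$ is concave, hence continuous on $(0,1)$.

Choose a threshold policy $\pi$ with $\mathrm{FPR}_{q_c}(\pi)=\alpha$. By (9) and (10), its TPR under $q_c$ is at least $\beta$, so it maximizes (6). Its TPR therefore equals $\beta$, and almost surely $\pi=1$ on $\{\ell>c\}$ and $\pi=0$ on $\{h<c\}$.

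Let $\phi=\operatorname{sign}(\pi-\gamma)\min(c-\ell,h-c)$ on $\{\ell<c<h\}$, and $\phi=0$ elsewhere. Then $q_c+\varepsilon\phi\in\mathcal Q$ for $|\varepsilon|\le1$. Let $D(\varepsilon)$ be $\mathrm{TPR}(\pi)-t_c\mathrm{FPR}(\pi)$ under $q_c+\varepsilon\phi$. By (9) and (10), $D(\varepsilon)\ge D(0)-O(\varepsilon^2)$. Thus

$$0=D'(0)=\frac{\mathbb E[\phi(\pi-\beta)]}{m_c}+t_c\frac{\mathbb E[\phi(\pi-\alpha)]}{1-m_c}=\frac{\mathbb E[\phi(\pi-\gamma)]}{(1-c)m_c}.$$

By the choice of $\phi$, we have $\pi=\gamma$ almost surely on $\{\ell<c<h\}$. ∎

**Proof of Proposition 1.** For part 1, suppose $\mathrm{ROC}^*_q=\Phi$, and let $c$ be contested. Then $\mathrm{TPR}_q-t_c\mathrm{FPR}_q\le v_c$ for all policies with FPR in $(0,1)$. Mixing with the constant policy $1/2$ and taking limits extends this to all policies. Since $\kappa_c>0$, inequality (3) forces $\mathbb Eq=m_c$. But all except countably many levels near $c$ are also contested, and $m_c$ is strictly increasing there. This is a contradiction.

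For part 2, a threshold policy of a deterministic score lies strictly between $0$ and $1$ either nowhere or exactly on one level set of the score. If the score is uniformly optimal, Proposition 3 shows that $\{\ell<c<h\}$ and $\{\ell<c'<h\}$ are both level sets, up to null sets. They must then be equal or disjoint. ∎

**Proof of Proposition 4.** By continuity and Assumption 2, some $c\in(0,1)$ has $m_c=c$. Then $t_c=1$, and $J^*=v_c$ by (3) and (6). Let $M=\mathbb P(\ell\le c<h)$. Clearly $J^{\det}\ge0$, and $M=1$ gives $J^*=0$, so assume $M<1$. Put

$$L=\mathbb E[\ell;\ell>c],\quad\bar L=\mathbb E[1-\ell;\ell>c],\quad H=\mathbb E[h;h\le c],\quad\bar H=\mathbb E[1-h;h\le c].$$

Since $m_c=c$, we have $L+H=c(1-M)$ and $\bar L+\bar H=(1-c)(1-M)$. Let $y=L/(L+H)$, $z=\bar L/(\bar L+\bar H)$ and $j=y-z$. Then

$$J^*=\frac Lc-\frac{\bar L}{1-c}=(1-M)j.$$

Consider $Z_1=\mathbb 1\{\ell>c\}$ and $Z_2=\mathbb 1\{h>c\}$. Using only $0\le q\le1$ on $\{\ell\le c<h\}$,

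$$J(Z_1)\ge\frac{L}{L+H+M}-z,\qquad J(Z_2)\ge\frac{\bar H}{\bar L+\bar H+M}-(1-y).$$

Multiply each inequality by its denominator and add. The denominators sum to $1+M$, so

$$(1+M)J^{\det}\ge(1-M)j-(1-j)M=j-M.$$

Since $J^{\det}\ge0$ and $1/(1+M)\ge1-M$, this gives $J^{\det}\ge(1-M)(j-M)$. Hence $J^*-J^{\det}\le M(1-M)\le1/4$.

For sharpness, let $B'=\min(B,1/2)$ and $0<\varepsilon<B'/4$. Take three strata with masses $\varepsilon$, $\frac12$ and $\frac12-\varepsilon$. Give them $(\mu_0,\mu_1)$ equal to $(0,1)$, $(\frac12,\frac12)$ and $(0,\frac{2\varepsilon}{1-2\varepsilon})$, respectively. Strata 1 and 3 each contain responder mass exactly $\varepsilon$, and stratum 2 has $q\in[0,B']$. Then $c=4\varepsilon$ and $M=j=1/2$, so $J^*=1/4$. Each $\{0,1\}$-valued policy falls into one of three cases.

- It omits stratum 2. Then $\mathrm{TPR}\le4\varepsilon/B'$ when $q=B'$ there.
- It treats strata 2 and 3. Then $\mathrm{FPR}=1$.
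- It treats stratum 2 but not 3. Then $\mathrm{TPR}\le1/2\le\mathrm{FPR}$ when $q=0$ on stratum 2.

Thus $J^{\det}\le4\varepsilon/B'$. ∎

**Proof of Proposition 5.** The vector in (4) is nonnegative because $F_1\ge\lambda G_1$ and $F_3\le\lambda G_3$. It is nonzero because $F_1G_2>0$. In all three cases of the definition, substitution gives

$$w_1F_1=w_2F_2+w_3F_3,\qquad w_3G_3=w_1G_1+w_2G_2.\tag{11}$$

Write $\pi,\alpha,\beta$ for $\pi^\dagger_\lambda,\alpha_\lambda,\beta_\lambda$. We apply Lemma 1 on $I=(0,\infty)$ with

$$f_\lambda=\operatorname{clip}(\lambda g_+;f_-,f_+),\qquad g_\lambda=\operatorname{clip}(f_+/\lambda;g_-,g_+),\qquad t_\lambda=\lambda\,\frac{\mathbb Eg_\lambda}{\mathbb Ef_\lambda}.$$

Here $v_\lambda=\mathbb E(f_\lambda-\lambda g_\lambda)_+/\mathbb Ef_\lambda$. Condition (a) follows from dominated convergence and $\mathbb Ef_-,\mathbb Eg_->0$.

*Condition (c).* We have

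$$\pi-\beta=w_1\mathbb 1_{E_1}-w_2\mathbb 1_{E_2^c}-w_3\mathbb 1_{E_3^c},\qquad\pi-\alpha=w_1\mathbb 1_{E_1}+w_2\mathbb 1_{E_2}-w_3\mathbb 1_{E_3^c}.$$

The function $f_\lambda$ equals $f_-$ on $E_1$ and $f_+$ on $E_2^c$. The function $g_\lambda$ equals $g_+$ on $E_2$ and $g_-$ on $E_3^c$. By (11), all admissible $f,g$ therefore satisfy

$$\mathbb E[(\pi-\beta)f]\ge\mathbb E[(\pi-\beta)f_\lambda]=0,\qquad\mathbb E[(\pi-\alpha)g]\le\mathbb E[(\pi-\alpha)g_\lambda]=0.$$

That is,

$$\mathrm{TPR}_f(\pi)\ge\beta=\mathrm{TPR}_{f_\lambda}(\pi),\qquad\mathrm{FPR}_g(\pi)\le\alpha=\mathrm{FPR}_{g_\lambda}(\pi).\tag{12}$$

The difference $f_\lambda-\lambda g_\lambda$ is positive on $E_1$, zero on $E_3\setminus E_1$, and nonpositive on $E_3^c$. So $\pi$ attains $v_\lambda$, which means $v_\lambda=\beta-t_\lambda\alpha$. Now (12) gives (c).

*Condition (b).* Let $\lambda'>\lambda$, and mark its quantities with primes. Since $E_i'\subseteq E_i$,

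$$\pi'-\pi\le\begin{cases}0&\text{on }E_1'\text{ and outside }E_3',\\ \beta'-\beta&\text{on }E_2'\setminus E_1',\\ \alpha'-\alpha&\text{on }E_3'\setminus E_2'.\end{cases}$$

It suffices to show that $d=\max(\alpha'-\alpha,\beta'-\beta)\le0$. Suppose $d>0$. Then $F_1'>0$, since otherwise $\alpha'=\beta'=0$. So $f_\lambda$ gives positive mass to $E_1'$, and (12) yields

$$\beta'\le\mathrm{TPR}_{f_\lambda}(\pi')<\mathrm{TPR}_{f_\lambda}(\pi)+d=\beta+d.$$

Hence $d=\alpha'-\alpha$, and $\pi'-\pi<d$ on all of $E_2'$. Since $\alpha'>0$, we have $G_2'>0$, so $g_{\lambda'}$ gives positive mass to $E_2'$. Then

$$\alpha'=\mathrm{FPR}_{g_{\lambda'}}(\pi')<\mathrm{FPR}_{g_{\lambda'}}(\pi)+d\le\alpha+d,$$

a contradiction. Lemma 1 now gives $\inf_{f,g}\mathrm{ROC}_{f,g}(S^\dagger;\cdot)=\Psi=\Gamma$.

*Choosing the threshold.* Now let $\alpha\in(0,1)$ be arbitrary. Between threshold policies $\pi\le\pi'$, the quantity $\sup_g\mathrm{FPR}_g$ changes by at most $\mathbb E[(\pi'-\pi)g_+]/\mathbb Eg_-$. It is thus a continuous function of $\mathbb E[\pi g_+]$, running from $0$ to $1$. So some threshold policy has $\sup_g\mathrm{FPR}_g(\pi)=\alpha$.

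Because $f$ and $g$ vary independently, (5) and the continuity of the concave function $\Gamma$ give $\inf_f\mathrm{TPR}_f(\pi)\ge\Psi(\alpha)$. The reverse inequality holds because $\mathrm{TPR}_f(\pi)\le\mathrm{ROC}^*_{f,g}(\alpha)$ for all $f,g$. ∎

**Proof of Proposition 6.** For part 1, we may take the threshold $\theta$ to be finite. Since $\tau\le S^*\le\tau+B$, we have $\tau\le\theta$ where $\pi<1$, and $\tau\ge\theta-B$ where $\pi>0$. The positive and negative parts of $\pi'-\pi$ have the same mean. Hence

$$\mathbb E[\tau(\pi'-\pi)]\le B\,\mathbb E(\pi'-\pi)_+\le B\min(r,1-r).$$

For part 2, $\hat\ell$ and $\hat h$ satisfy Assumption 2 because $\delta_0,\delta_1<1$. By clipping, each $q\in[\ell,h]$ is within $L^1$ distance $\delta$ of some $\hat q\in[\hat\ell,\hat h]$, and conversely. For such a pair and any policy,

$$|\mathrm{TPR}_q(\pi)-\mathrm{TPR}_{\hat q}(\pi)|=\frac{\big|\mathbb E[(\pi-\mathrm{TPR}_{\hat q}(\pi))(q-\hat q)]\big|}{\mathbb Eq}\le\delta_1.$$

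Likewise, the FPRs differ by at most $\delta_0$. Let $\hat\Phi$ be the frontier for $[\hat\ell,\hat h]$. Using these bounds once in each direction, together with Proposition 2,

$$\mathrm{ROC}_q(\hat S;\alpha)\ge\hat\Phi(\alpha-\delta_0)-\delta_1\ge\Phi(\alpha-2\delta_0)-2\delta_1.\qquad∎$$

**Proof of Proposition 7.** For part 1, the restricted set is $\{q\in\mathcal Q:\mathbb Eq\le\mathbb Eh'\}$, and it contains $[\ell,h']$. Build $q_c,\gamma,\pi_c$ from $[\ell,h']$. The proof of Proposition 2 applies once (8) is checked for every $q$ in the restricted set.

If $c<\bar c$, then $\{h'\le c\}=\{h\le c\}$ and $h'=h$ on this set, so (8) holds as before. If $c\ge\bar c$, then $q_c=h'$ and $\pi_c=\mathbb 1\{\ell>c\}$, so

$$e=\mathbb E[q-\ell;\ \ell>c]+\gamma\,(\mathbb Eh'-\mathbb Eq)\ge0.$$

For part 2, take four strata with masses $(1,1,9,9)/20$, and let $\mu_0=\mu_1=B=1/2$. Consider the segment

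$$q^s=\tfrac1{40}(14-6s,\ 14+6s,\ 12-s,\ 6+s),\qquad0\le s\le1.$$

The mean of $q^s$ does not depend on $s$.

The policy $(1,1,0,0)$ has the same rates for every $s$. Under $q^0$, it treats exactly the strata above $13/40$, with no ties.

The policy $(0,1,1,0)$ treats responder mass $(122-3s)/800$, so its TPR is smallest and its FPR largest at $s=1$. Under $q^1$, it treats exactly the strata above $10/40$, with no ties.

By the Neyman–Pearson lemma, the rates of the first policy under $q^0$ and of the second under $q^1$ therefore lie on the frontier $\inf_s\mathrm{ROC}^*_{q^s}$. By the same lemma, each is the only policy that attains its point under that $q^s$. The argument for (10) then shows that a uniformly optimal score has both as threshold policies. This is impossible, because the two are not pointwise ordered. ∎
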